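\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\eps}{\varepsilon}

\title{Trust Me, I Have a Track Record:\\
What Records Can Prove About Doctors Who Beat the Trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trial and usual care averages limit how many doctors can outperform the best arm of a trial, but when usual care falls between the two arms they cannot show that any doctor does. We determine what can be shown from $n$ encounters with each of $J$ doctors. We assume bounded outcomes, known trial means and a common case mix, and allow doctors to use arbitrary unrecorded information. For any two proportions that are at most $1/2$ and at least $6/\sqrt J$ apart, we find, up to constants, the smallest margin of superiority at which the records tell them apart in the worst case. The result covers margins up to the size of the average treatment effect, with or without the assumption that no doctor is worse than the worse arm. A single confidence procedure attains it in every case. For a fixed effect and fixed proportions, and with $L=\min\{n,\lfloor\log J\rfloor\}$, proving that superior doctors exist takes a margin of order $n^{-1/2}L^{-3/2}$, while counting them takes $n^{-1/2}L^{-1/2}$. When the effect is small and no doctor is worse than the worse arm, we also find the exact asymptotic threshold for existence.
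\end{abstract}

\section{Introduction}

\citet{deaton} advise patients to look for a physician who can tell them apart from the average trial participant. The advice presupposes that some physicians do better with their own judgment than they would by giving everyone the treatment that won the trial. Whether such physicians exist, and how common they are, are empirical questions.

\citet{shahn} made these questions precise. They considered a trial in which `treat all' beats `treat none', with usual care in between. Assuming that no doctor is worse than `treat none', they gave a sharp upper bound on the proportion of encounters with doctors who beat `treat all'. Their data admit no positive lower bound, because every doctor might perform exactly at the usual care average. They noted that $n$ encounters per doctor would identify $n$ moments of the distribution of performance, and left the resulting bounds open.

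Suppose that a surgical registry holds a few dozen operations for each of several thousand surgeons. Each record is too short to judge a surgeon by, and some excellent records will arise by luck. Moreover, the surgeons who are worse than `treat all' may be distributed in just the way that hides those who are better. How large must the advantage of the better surgeons be before the registry is sure to reveal them?

We answer this question for doctors who share a case mix, taking the trial means as known. Theorem~\ref{thm:main} gives the required margin up to constants, for proportions at most $1/2$ and at least $6/\sqrt J$ apart, and for margins up to the average treatment effect (ATE). It holds for every record length and shows how much is gained by assuming that no doctor is worse than `treat none'. Under that assumption, Theorem~\ref{thm:exact} gives the exact asymptotic threshold for detecting superior doctors when the ATE is small. Proving that superior doctors exist turns out to be easier than counting them, which is in turn easier than recognizing one. In some populations the records prove their existence although no individual record justifies trust.

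The closest work concerns binomial mixtures. \citet{kline} compute moment bounds on the share of employers who discriminate. The confidence procedure that we analyze is that of \citet{brennan}; see also \citet{ignatiadis}. Our contribution is to determine its worst-case resolution and to prove that no method improves on it. \citet{tian} and \citet{vinayak} estimate the mixing distribution with Wasserstein error of order $(n\min\{n,\log J\})^{-1/2}$, when $n$ is at most a small power of $J$. Such a bound resolves a difference $\gamma$ in proportions at a margin $1/\gamma$ times as large. We replace $1/\gamma$ by the optimal $\log(1/\gamma)$, and gain a further unbounded factor for existence. \citet{lee} treat the different problem in which records can be extended adaptively without limit. For Gaussian data, \citet{juditsky} and \citet{blanchard} study tests of a sign constraint, leaving logarithmic gaps; we return to this in Remark~\ref{rem:gauss}.

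\section{Setting}

We use the notation of \citet{shahn}. Treatment is $A\in\{0,1\}$, and the outcome $Y\in[0,1]$ is a utility. The mean utilities under `treat all' and `treat none' are $V_T>V_C$, which we take as known. The strategy of doctor $d$ is a function of patient characteristics that need not be recorded. Its mean utility in the target population is $V^d$, and its advantage is $\delta_d\equiv V^d-V_T$. Let $G$ be the distribution of $V^D$ for a random doctor $D$. Doctors may be drawn with equal probability or in proportion to their volume, according to the proportion of interest.

\begin{assumption}[Common case mix]\label{ass:mix}
We sample $J$ doctors independently. For each we observe $(A,Y)$ in $n$ encounters, with patients drawn independently from the target population.
\end{assumption}

\noindent This is the sampling scheme in Remark 3 of \citet{shahn}. Their second assumption is optional here.

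\begin{assumption}[No bad doctors]\label{ass:floor}
$V^D\ge V_C$ almost surely.
\end{assumption}

\noindent Let $a\equiv V_C$ if Assumption~\ref{ass:floor} is imposed and $a\equiv0$ otherwise, so that $G$ is supported on $[a,1]$. For a chosen $\delta^*\ge0$, define
\[
v\equiv V_T+\delta^*,\qquad \Delta\equiv v-a .
\]
Under Assumption~\ref{ass:floor} with $\delta^*=0$, $\Delta$ is the ATE, and it is never smaller than the ATE. No strategy has an advantage above $\min\{V_C,1-V_T\}$. We stay away from this limit by requiring, for some $\kappa>0$,
\begin{equation}\label{eq:kappa}
\delta^*+\kappa\le\min\{V_C,1-V_T\}.
\end{equation}
We place no restriction on the usual care mean $V_U=E[V^D]$.

Given proportions $\pi_0<\pi_1$ and a margin $\eps>0$, we ask whether the records distinguish
\[
H_0:\ P_D(\delta_D>\delta^*)\le\pi_0
\qquad\text{from}\qquad
H_1:\ P_D(\delta_D\ge\delta^*+\eps)\ge\pi_1 .
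\]
With $\pi_0=\delta^*=0$, the question is whether any doctors beat the trial. With $\pi_0>0$, it is how many do.

\section{Some preliminary results}

We begin with unlimited numbers of doctors, so that $n$ moments of $G$ are known. The existence question then has a closed form answer, by a classical argument with the Chebyshev polynomials $T_n$ \citep{karlin}. Recall that $T_n(1+2u)=\cosh(2n\arsinh\sqrt u)$ for $u\ge0$.

\begin{proposition}\label{prop:moments}
Let $v+\eps\le1$. If distributions $G_0$ on $[a,v]$ and $G_1$ on $[a,1]$ have the same first $n$ moments, then
\begin{equation}\label{eq:cheb}
G_1([v+\eps,1])\le \cosh^{-2}\bigl(n\arsinh\sqrt{\eps/\Delta}\bigr).
\end{equation}
Equality holds for some pair with $G_1$ supported on $[a,v+\eps]$.
\end{proposition}

\begin{proof}
The polynomial $1+T_n(1+2(\theta-v)/\Delta)$ is nonnegative for $\theta\ge a$, at most $2$ on $[a,v]$, and increasing beyond $v$. Markov's inequality gives \eqref{eq:cheb}.

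Lagrange interpolation at its $n+1$ extrema in $[a,v]$ gives a signed measure $\sigma$ with $\int Q\,d\sigma=Q(v+\eps)$ for all polynomials $Q$ of degree at most $n$. The weights alternate in sign, so $\|\sigma\|=T_n(1+2\eps/\Delta)$. They sum to one, so $\|\sigma^+\|=\cosh^2(n\arsinh\sqrt{\eps/\Delta})$. Writing $\langle t\rangle$ for a unit mass at $t$, take $G_0=\sigma^+/\|\sigma^+\|$ and $G_1=(\langle v+\eps\rangle+\sigma^-)/\|\sigma^+\|$.
\end{proof}

For $n=1$, $a=V_C$ and $\delta^*=0$, the bound is $\Delta/(\Delta+\eps)$. This is the first bound of \citet{shahn} at its least favorable value $V_U=V_T$.

With finitely many doctors we need confidence bounds. Replace each outcome by an independent Bernoulli variable with success probability $Y$, which changes nothing if $Y$ is binary. The number of successes in a record then has distribution function
\[
F_G(s)\equiv\int P\{\Bin(n,\theta)\le s\}\,G(d\theta).
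\]
Let $\widehat F$ be its empirical version, and let $\mathcal C$ contain all $G'$ on $[a,1]$ with $\max_s|F_{G'}(s)-\widehat F(s)|\le1.4/\sqrt J$. Define
\begin{equation}\label{eq:bounds}
\underline\pi(\delta)\equiv\min_{G'\in\mathcal C}G'((V_T+\delta,1]),
\qquad
\overline\pi(\delta)\equiv\max_{G'\in\mathcal C}G'([V_T+\delta,1]),
\end{equation}
reporting $0$ and $1$ if $\mathcal C$ is empty. These are linear programs over measures, and the optima are attained by compactness and semicontinuity. \citet{massart} proved that $P(\max_s|\widehat F(s)-F_G(s)|>t)\le2e^{-2Jt^2}$. Hence $G\in\mathcal C$ with probability at least $0.95$, and on that event both bounds are valid for every $\delta$.

We say that the bounds \emph{separate} the hypotheses if, whenever $G\in\mathcal C$, we have $\underline\pi(\delta^*)>\pi_0$ under $H_1$ and $\overline\pi(\delta^*+\eps)<\pi_1$ under $H_0$.

\section{When can records vouch for the experts?}

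The sample sizes enter the answer through
\[
L\equiv\min\{n,\lfloor\log J\rfloor\},\qquad
\omega\equiv\sqrt{L/n},\qquad
\rho(x)\equiv\frac xL\sqrt{\omega\min\{\Delta,\omega\}}+\frac{x^2}{L^2}\,\omega .
\]
The proportions enter through
\[
\gamma\equiv\pi_1-\pi_0,\qquad
\ell\equiv\log\frac1\gamma,\qquad
\Lambda\equiv\min\Bigl\{\log J,\ \log\frac1{\min\{\pi_0,\gamma\}}\Bigr\},
\]
with $\Lambda=\log J$ when $\pi_0=0$. Let $k$ be the largest number in $(0,L]$ satisfying $k\log\{e+\rho(k)/\Delta\}\le\Lambda$, and define
\begin{equation}\label{eq:rate}
\eps_0\equiv\Bigl(\frac\ell k\Bigr)^2\min\{\Delta,\rho(k)\}.
\end{equation}
To interpret this, note that \eqref{eq:cheb} falls below $\gamma$ at a margin of about $(\ell/n)^2\Delta$ when $\ell\le n$. Formula \eqref{eq:rate} says that only about $k$ moments are usable, and that they can be concentrated on doctors within $\rho(k)$ of the benchmark.

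\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:mix} and \eqref{eq:kappa} hold, $V^D\ge a$, $0\le\pi_0<\pi_1\le1/2$, and $\gamma\ge6/\sqrt J$. There are constants $c_*,C_*>0$, depending only on $\kappa$, with the following properties.
\begin{enumerate}
\item[(a)] If $C_*\eps_0\le\min\{\eps,\Delta\}$, the bounds \eqref{eq:bounds} separate $H_0$ and $H_1$.
\item[(b)] If $\eps\le c_*\min\{\eps_0,\Delta\}$, there are populations satisfying $H_0$ and $H_1$, respectively, whose data distributions are within total variation distance $2/J$. Both have binary outcomes, the given $V_T$ and $V_C$, and $V^D\ge a$. For every test, the two error probabilities therefore sum to at least $1-2/J$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The procedure \eqref{eq:bounds} does not involve $\pi_0$, $\pi_1$ or $\eps$, so it attains these margins simultaneously. If $\Delta$ is bounded away from zero, \eqref{eq:rate} simplifies to
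\begin{equation}\label{eq:simple}
\eps_0\asymp\frac{\ell^2}{\min\{L,\Lambda\}\sqrt{nL}},
\end{equation}
where $\asymp$ denotes equality up to constants. This always applies when Assumption~\ref{ass:floor} is dropped. For fixed proportions, \eqref{eq:rate} has the following orders.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\Delta\ge\omega$ & $\omega/L^2\le\Delta<\omega$\\
\midrule
Existence ($\pi_0=0$) & $n^{-1/2}L^{-3/2}$ & $\Delta\big/\min\{n,\ \log J/\log(e+\omega/\Delta)\}^2$\\[3pt]
Counting ($\pi_0>0$) & $n^{-1/2}L^{-1/2}$ & $\sqrt{\omega\Delta}/L$\\
\bottomrule
\end{tabular}
\end{center}

Thus Assumption~\ref{ass:floor} improves the order of the margin only when $\Delta$ is small relative to $\omega$. For small effects we can also find the constant in the existence threshold. It is the constant implied by Proposition~\ref{prop:moments}, with $n$ replaced by an effective record length $k_J$.

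\begin{theorem}\label{thm:exact}
Suppose that Assumptions~\ref{ass:mix} and~\ref{ass:floor} hold, $\delta^*=\pi_0=0$, and \eqref{eq:kappa} holds with a fixed $\kappa$. Fix $\pi_1\in(0,1)$. Let $J\to\infty$, with $n$, $V_T$ and $V_C$ varying so that
\[
\lambda\equiv\log\frac{\log J}{n\Delta^2}\to\infty,
\qquad
k_J\equiv\min\Bigl\{n,\frac{\log J}{\lambda}\Bigr\}\to\infty .
\]
For a fixed $\tau>0$, set
\[
\eps=\tau\,\Delta\,\bigl\{\arcosh(\pi_1^{-1/2})/k_J\bigr\}^2 .
\]
If $\tau>1$, the bounds \eqref{eq:bounds} separate $H_0$ and $H_1$ for all large $J$. If $\tau<1$, there are populations satisfying $H_0$ and $H_1$ whose data distributions have total variation distance tending to zero.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}[Doctors with different case mixes]\label{rem:mix}
Suppose that each doctor's patients are drawn independently from that doctor's own population, and that a fair coin assigns each patient to the doctor's choice or to treatment. Record $Y$ in the first case and $1-Y$ in the second. This variable has mean $(1+\delta_d)/2$, where $\delta_d$ is now the advantage on the doctor's own patients. The proof of Theorem~\ref{thm:main}(a) applies with $a=0$, $v=(1+\delta^*)/2$ and margin $\eps/2$. The order \eqref{eq:simple} is therefore attainable in such a trial with neither a common case mix nor known trial means.
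\end{remark}

\begin{remark}[Gaussian summaries]\label{rem:gauss}
Suppose that we observe independent $X_i\sim N(\theta_i,1)$, $i\le J$, and test whether all $\theta_i\le0$. \citet{blanchard} place the smallest detectable Euclidean distance from this hypothesis between the orders $\sqrt J(\log J)^{-3/2}$ and $\sqrt J$. Our construction attains the lower order.

Let $j=\lfloor c\log J\rfloor$ with $c$ small. By adding noise, split $X_i$ into $2j$ independent $N(\theta_i,2j)$ variables, each positive with probability $q_i=\Phi(\theta_i/\sqrt{2j})$. Their signs give an unbiased estimator of $T_j(4q_i-1)^2$ that is bounded by $C^j\le J^{1/4}$. Its mean lies in $[0,1]$ if $\theta_i\le0$. Since $T_j(1+u)\ge j^2u$ for $u\ge0$, its mean is at least $c'j^3\theta_i^2$ if $0\le\theta_i\le3\sqrt{\log J}$. Reject when the average of these estimators exceeds $2$ or $\max_iX_i>2\sqrt{\log J}$. Both errors tend to zero at distances of at least $C'\sqrt J(\log J)^{-3/2}$.
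\end{remark}

For a numerical illustration, take an ATE of $0.05$, impose Assumption~\ref{ass:floor}, and suppose that no doctor beats the trial. By Proposition~\ref{prop:moments}, unlimited data would cap the proportion with an advantage of at least $0.02$ at no more than about $71\%$, $31\%$ and $1\%$ for $n=1$, $2$ and $5$. Finite registries can fall far short of this. With $J=10^4$ and $n=50$, the effective record length in Theorem~\ref{thm:exact} is $k_J\approx2.1$. That theorem is asymptotic, so the figure is only a rough guide, but it suggests that few of the fifty identified moments are usable.

What does a positive finding mean for a patient? Fix the ATE and $\pi_1<1/2$, and let $\delta^*=0$. Suppose that a proportion $\pi_1$ of doctors have a small advantage $\eps$ and the rest have advantage $-\eps$, in the model of Appendix A, Step 4. Each encounter multiplies the odds that a doctor is superior by at most $1+8\eps/\kappa$. So if
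\[
\eps<\frac{\kappa}{8n}\log\frac{1-\pi_1}{\pi_1},
\]
the expected advantage is negative after every possible record, including a perfect one. Yet when $J\ge e^n$ and $n$ is large, Theorem~\ref{thm:main} certifies that superior doctors exist once $\eps$ exceeds a constant times $n^{-2}$. For margins between the orders $n^{-2}$ and $n^{-1}$, the registry proves that the physicians sought by \citet{deaton} exist. A patient who chooses among strategies on the basis of the records should nevertheless choose `treat all'.

\section{Discussion}

Our results are worst-case statements, and a particular population of doctors may be easier to assess. The constants in Theorem~\ref{thm:main} come from crude estimates and should not be used for sample size calculations, although the bounds \eqref{eq:bounds} are valid at every sample size. We have not determined the threshold when it exceeds a constant fraction of $\Delta$, when the proportions differ by less than $6/\sqrt J$, or when record lengths vary. We also took the trial means as known. Substituting conservative confidence limits for them preserves validity, at some cost in coverage level and resolution. In observational records the common case mix assumption is likely to be the main obstacle, and Remark~\ref{rem:mix} removes it only by randomizing.

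Within these limits, the claim that clinical judgment can beat a trial is testable without knowing what doctors see or how they reason. Evidence for that claim can be much easier to obtain than evidence about any one doctor, and the two should be reported separately.

\section*{Appendix}
\subsection*{Appendix A: Proof of Theorem~\ref{thm:main}}

Several devices below are known: voting within blocks \citep{lee}, amplifying a polynomial by a binomial tail \citep{diak}, moment matching \citep{cai}, and solving the dual problem by complex analysis \citep{pw}. The main step is to determine how fast a polynomial can grow just beyond the benchmark when it obeys different bounds on the two sides.

Unnumbered constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. The definitions give $\log2\le\ell\le\Lambda$ and $k\le\Lambda$. The ratio $\rho(x)/x$ is increasing, while $\rho(x)/x^2$ is decreasing and at least $\omega/L^2$. Also $\rho(x)\le2\omega x/L$ for $x\le L$.

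For a real interval $I$, let $\zeta(z)$ be the increasing affine map of $I$ onto $[-1,1]$, and put $g_I(z)=|\operatorname{Im}\arccos\zeta(z)|$ for complex $z$. This is the Green function of $I$. It is continuous, zero on $I$, harmonic elsewhere, and satisfies $\log|\zeta|\le g_I\le\log(2|\zeta|+1)$. At distance $\eps$ to the right of $I$ it is at most $2\sqrt{\eps/|I|}$. The Bernstein--Walsh inequality \citep{ransford} states that every polynomial $Q$ of degree at most $K$ satisfies
\begin{equation}\label{eq:bw}
|Q(z)|\le e^{Kg_I(z)}\max_I|Q| .
\end{equation}

\subsubsection*{Part (a)}

Fix $G_0$ and $G_1$ on $[a,1]$ satisfying $H_0$ and $H_1$. In particular $v+\eps\le1$. Put $\Gamma=\max_s|F_{G_1}(s)-F_{G_0}(s)|$. The set $\mathcal C$ has diameter at most $2.8/\sqrt J$ in this distance, so it suffices to prove $\Gamma\ge3/\sqrt J$.

\paragraph{Step 1: blocks.}
For an integer $1\le K\le n$, form $K$ disjoint blocks of $m=\lfloor n/K\rfloor$ encounters. Call a block successful if it has more than $i_0=\lfloor(m-1)v\rfloor$ successes. For a doctor with value $\theta$, this has probability $q(\theta)$, where
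\[
q'(\theta)=m\,P\{\Bin(m-1,\theta)=i_0\}.
\]
By Stirling's formula, $q'\le C\sqrt m$ on $[\kappa,1-\kappa]$ and $q'\ge c\sqrt m$ on $[v,v+\kappa/(2\sqrt m)]$. Define
\[
x(\theta)=q(\theta)-q(a),\qquad x_0=x(v),\qquad \eta=q(v+\eps)-q(v).
\]
Then $x$ is increasing and maps $[a,1]$ into $[0,1]$. We claim that if $Q$ has degree at most $K$ and $|Q|\le H$ on $[0,1]$, then
\begin{equation}\label{eq:transfer}
\Bigl|\int Q(x(\theta))\,(G_1-G_0)(d\theta)\Bigr|\le 22^KH\,\Gamma .
\end{equation}

For $i\le K$, $q(\theta)^i$ is the probability that the first $i$ blocks are successful. Given the total number of successes, the conditional probability of this event is free of $\theta$, lies in $[0,1]$, and is nondecreasing in the total. Summation by parts gives $|\int q^i\,d(G_1-G_0)|\le\Gamma$. By \eqref{eq:bw}, $|Q(z-q(a))|\le11^KH$ for $|z|=1$. Cauchy's estimate bounds each coefficient of this polynomial in $z$ by the same amount. Summing over its $K$ nonconstant terms proves \eqref{eq:transfer}.

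\paragraph{Step 2: magnifying a neighborhood of the benchmark.}
Suppose that $L\ge60$, and take $K=\lfloor L/30\rfloor$. Then $m\asymp\omega^{-2}$, so
\begin{equation}\label{eq:x0}
x_0\le\bar x\equiv C\min\{\Delta,\omega\}/\omega,\qquad
\eta\ge c\min\{\eps,\omega\}/\omega .
\end{equation}
When $a=0$, the first bound holds because $x_0\le1$ and $\Delta\ge\kappa$.

Given an integer $1\le j\le K/4$, let $M$ be the largest odd integer not exceeding $K/(4j)$. Set
\[
\xi=2/M,\qquad r=\xi\sqrt{x_0}+\xi^2,\qquad f(t)=\{\xi\,T_M(t/2)/t\}^4 .
\]
The function $f$ is an even polynomial of degree $4(M-1)$. Since $|T_M(s)|=|\sin(M\arcsin s)|$ on $[-1,1]$, we have $0\le f(t)\le\min\{1,(\xi/t)^4\}$ on $[-2,2]$, and $f(t)\ge(2/\pi)^4>1/7$ for $|t|\le\xi$. Define polynomials $W$ and $R$ by
\[
W(y^2)=f(y-\sqrt{x_0})+f(y+\sqrt{x_0}),\qquad R(x)=\frac1r\int_{x_0}^xW(s)\,ds .
\]
On $[0,1]$ we have $0\le W\le2$, with $W\ge1/7$ between $x_0$ and $x_0+r$. Furthermore,
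\[
\int_0^1W=\int_{-1}^12|y|\,f(y-\sqrt{x_0})\,dy\le\tfrac{16}3\,\xi\sqrt{x_0}+4\xi^2\le6r .
\]
Hence $R$ is nondecreasing on $[0,1]$. With $b=\min\{6,2\bar x/r\}$, it satisfies there
\begin{equation}\label{eq:R}
R(x_0)=0,\qquad -b\le R\le6,\qquad R(x_0+\eta)\ge\frac{\min\{\eta,r\}}{7r}.
\end{equation}
Since $\xi\le Cj/L$, \eqref{eq:x0} gives
\begin{equation}\label{eq:r}
r\le C\rho(j)/\omega .
\end{equation}

The degree of $R$ is below $2M$, so any polynomial $Q$ of degree at most $2j$ in $R$ has degree at most $K$ in $x$. Suppose that such a $Q$ is bounded by $H$ on $[0,1]$ and satisfies
\begin{equation}\label{eq:goal}
\int Q(x(\theta))\,(G_1-G_0)(d\theta)\ge\tfrac12HJ^{-1/4}.
\end{equation}
Because $22^K\le J^{0.11}$ and $J\ge e^{60}$, \eqref{eq:transfer} then gives $\Gamma\ge J^{-0.36}/2\ge3/\sqrt J$.

\paragraph{Step 3: three cases.}
We choose $c_1$ and $c_2$ small, then $C_2>1$ large, and finally $C_*$ large.

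\emph{Case 1: $\ell\ge c_1L$.} We always have $\eps_0\ge(\ell/L)^2\min\{\Delta,\omega\}$. For $C_*>c_1^{-2}$, the condition $C_*\eps_0\le\Delta$ therefore forces $\omega<\Delta$. It follows that
\[
\eps\ge C_*(\ell/L)^{3/2}\sqrt{\ell/n}\ge\sqrt{6\ell/n},
\]
and so $e^{-n\eps^2/2}\le\gamma/4$. By Hoeffding's inequality, the success rate of a record exceeds $v+\eps/2$ with probability at most $\pi_0+\gamma/4$ under $G_0$, and at least $\pi_1-\gamma/4$ under $G_1$. Thus $\Gamma\ge\gamma/2\ge3/\sqrt J$.

In the other two cases $\ell<c_1L$. For small $c_1$, this implies $L\ge60$ and $\gamma\ge J^{-1/4}$, and it remains to verify \eqref{eq:goal}.

\emph{Case 2: $\ell<c_1L$ and $k\le C_2\ell$.} For $C_*>C_2^2$, the condition $C_*\eps_0\le\Delta$ forces $\rho(k)<\Delta$. Then $\eps_0=\ell^2\rho(k)/k^2\ge\rho(\ell)/C_2^2$, and hence
\[
\rho(\ell)\le\min\{2c_1\omega,\ C_2^2\eps/C_*\}.
\]
Take $j=\lceil\frac32\cdot168^2\,\ell\rceil$, which is at most $K/4$ for small $c_1$. By \eqref{eq:r} and \eqref{eq:x0}, $r\le C\rho(\ell)/\omega\le\eta$. By \eqref{eq:R}, $z(x)=(R(x)+6)/12$ lies in $[0,1]$, is at most $1/2$ for $x\le x_0$, and is at least $1/2+1/84$ for $x\ge x_0+\eta$. Let
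\[
Q(x)=P\{\Bin(j,z(x))>j(1/2+1/168)\}.
\]
By Hoeffding's inequality, $Q\le\gamma/4$ on the first range and $Q\ge1-\gamma/4$ on the second. Its means under $G_1$ and $G_0$ differ by at least $\gamma/2$, which proves \eqref{eq:goal} with $H=1$.

\emph{Case 3: $\ell<c_1L$ and $k>C_2\ell$.} Here $\Lambda\ge k>\ell$, so $\pi_0\le e^{-\Lambda}$. Take $j=\lfloor c_2k\rfloor$. Our choice of constants ensures $1\le j\le K/4$ and $c_2k/2\le j\le k$. Let
\[
Q(x)=T_j\bigl(1+2R(x)/b\bigr)^2 .
\]
Then $Q\ge0$, and $Q\le1$ on $[0,x_0]$. By \eqref{eq:x0}--\eqref{eq:r},
\[
R/b\le\max\{1,3r/\bar x\}\le C\{1+\rho(k)/\Delta\}.
\]
Since $T_j(1+2u)\le(2+4u)^j$ for $u\ge0$, on $[0,1]$ we obtain
\[
\log Q\le Cj\log\{e+\rho(k)/\Delta\}\le Cc_2\Lambda\le\Lambda/4 .
\]
We may thus take $H=e^{\Lambda/4}\le J^{1/4}$. The mean of $Q$ under $G_0$ is at most $1+\pi_0H\le2$.

Now put $u=\min\{1,R(x_0+\eta)/b\}$. Again by \eqref{eq:x0}--\eqref{eq:r},
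\[
u\ge\frac1{42}\min\Bigl\{1,\frac\eta{\min\{r,\bar x\}}\Bigr\}
\ge c\min\Bigl\{1,\frac\eps{\min\{\Delta,\rho(k)\}}\Bigr\}
\ge c\min\{C_2^2,C_*\}\frac{\ell^2}{k^2}.
\]
For large $C_2$ and $C_*$, this gives $j\sqrt u\ge4\ell$. Since $T_j(1+2u)\ge e^{j\sqrt u}/2$ for $0\le u\le1$, we have $Q\ge\gamma^{-8}/4$ on $[x_0+\eta,1]$. The mean under $G_1$ is therefore at least $\gamma^{-7}/4\ge32$. This proves \eqref{eq:goal} and completes part (a).

\subsubsection*{Part (b)}

\paragraph{Step 4: a family of doctors.}
Let $h=\delta^*+\kappa/2$. Give the potential outcomes $(Y(1),Y(0))$ the values $(0,1)$, $(1,0)$, $(1,1)$ and $(0,0)$ with probabilities
\[
h,\qquad h+V_T-V_C,\qquad V_C-h,\qquad 1-V_T-h .
\]
The trial means are $V_T$ and $V_C$. By \eqref{eq:kappa}, the last two probabilities are at least $\kappa/2$.

Doctors see the patient's stratum and an independent uniform characteristic, neither of which is recorded. Each doctor treats half of each unaffected stratum, and makes the correct choice for the same doctor-specific fraction of each affected stratum. Varying this fraction gives every value $\theta\in[V_C-h,V_T+h]$, an interval containing $[v-\kappa/2,v+\kappa/2]$. The law $p_\theta$ of $(A,Y)$ is affine in $\theta$. Each of its four probabilities is at least $\kappa/4$ and has slope at most one in absolute value. Thus
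\[
p_\theta=p_v\{1+(\theta-v)\phi\},\qquad E_v\phi=0,\qquad E_v\phi^2\le16/\kappa .
\]

Suppose that $G_0$ and $G_1$ are supported on such values within $w$ of $v$, and share their first $K$ moments. Let $\bar p_0$ and $\bar p_1$ be the corresponding laws of one record. Expand $p_\theta^{\otimes n}/p_v^{\otimes n}$ in powers of $\theta-v$. The coefficients are orthogonal under $p_v^{\otimes n}$, and the $i$th has second moment $\binom ni(E_v\phi^2)^i$. Using $\binom ni\le(en/i)^i$, we get
\begin{equation}\label{eq:chi}
\sum\frac{(\bar p_1-\bar p_0)^2}{p_v^{\otimes n}}\le4\sum_{i=K+1}^n\Bigl(\frac{16e\,nw^2}{\kappa K}\Bigr)^i .
\end{equation}
Take $K=L$ and $w=c_0\omega$, where $c_0\le\kappa/2$ and $16ec_0^2/\kappa\le e^{-5}$. If $L=n$, the sum is empty. Otherwise $L+1>\log J$. In both cases the Cauchy--Schwarz inequality bounds the total variation distance by $J^{-2}$ for one record, and hence by $1/J$ for $J$ records.

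\paragraph{Step 5: a growth bound.}
From now on use the coordinate $\theta-v$, and put $w_-=\min\{\Delta,w\}$. We claim that, for small $c_*$, we have $\eps\le w$, and that every real polynomial $Q$ of degree at most $L$ satisfies
\begin{equation}\label{eq:growth}
|Q(\eps)|\le\gamma^{-1/4}\max\Bigl\{\max_{[-w_-,0]}|Q|,\ e^{-3\Lambda}\max_{[0,w]}|Q|\Bigr\}.
\end{equation}
Normalize the outer maximum to one, and write $\rho=\rho(k)\le2\omega$. Note that $w_-\ge c\min\{\Delta,\rho\}$. Because $\eps\le c_*\eps_0$, \eqref{eq:growth} will follow from
\begin{equation}\label{eq:growth2}
\log|Q(\eps)|\le Ck\sqrt{\eps/\min\{\Delta,\rho\}} .
\end{equation}

Suppose first that $k=L$. Then \eqref{eq:growth2} is \eqref{eq:bw} applied to $[-w_-,0]$. If $L=n$, then $\omega=1$ and $\eps\le c_*$. If $L=\lfloor\log J\rfloor$, then $\ell\le L$ and $\eps\le2c_*\omega$. Either way $\eps\le w$.

Now suppose that $k<L$, so that $k\log(e+\rho/\Delta)=\Lambda$. If $\Delta\le\rho$, then $\eps\le c_*\rho$. If $\Delta>\rho$, then $\ell\le\Lambda\le2k$, so $\eps\le4c_*\rho$. In both cases $\eps<\min\{\rho,w\}$.

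We first bound $Q$ on the disc $|z|\le\rho$. Let $I=[-w_-,w]$, and write $\zeta(0)=\cos\varphi_0$, where $\sin\varphi_0=2\sqrt{w_-w}/(w_-+w)$. If $g_I(z)=s$, then $\zeta(z)=\cos(\varphi+is)$ for some real $\varphi$, and
\[
|\zeta(z)-\zeta(0)|
=2\Bigl|\sin\frac{\varphi+\varphi_0+is}2\Bigr|\Bigl|\sin\frac{\varphi-\varphi_0+is}2\Bigr|
\ge\frac{s\sin\varphi_0+s^2}4 .
\]
The inequality holds because both sines have modulus at least $s/2$, and one has modulus at least $(\sin\varphi_0)/2$. Consequently
\[
|z|\ge\bigl(s\sqrt{w_-w}+s^2w\bigr)/8\ge c_0\,\rho(Ls)/8 .
\]
On the disc, this gives $Ls\le8k/c_0$. By \eqref{eq:bw}, $\log|Q|\le3\Lambda+8k/c_0\le C\Lambda$ there.

Next let $w'=\min\{w_-,\rho/4\}$ and $I'=[-w',0]$. On the circle $|z|=\rho$,
\[
g_{I'}(z)\ge\log(2\rho/w'-1)\ge\log(e+\rho/\Delta)=\Lambda/k .
\]
Thus $\log|Q|\le Ck\,g_{I'}$ on the circle. The same inequality holds on $I'$, where $|Q|\le1$. The maximum principle for the subharmonic function $\log|Q|$ extends it to the slit disc. Evaluating at $\eps$ and using $w'\ge c\min\{\Delta,\rho\}$ proves \eqref{eq:growth2}.

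\paragraph{Step 6: the two populations.}
By \eqref{eq:growth} and the Hahn--Banach and Riesz theorems, there are signed measures $\sigma_1$ on $[-w_-,0]$ and $\sigma_2$ on $[0,w]$ such that
\[
Q(\eps)=\int Q\,d(\sigma_1+\sigma_2)\quad\text{whenever }\deg Q\le L,
\qquad
\|\sigma_1\|+e^{3\Lambda}\|\sigma_2\|\le\gamma^{-1/4}.
\]
Put $\alpha=\|\sigma_2^+\|$, $\gamma'=\gamma/(1-\alpha)$ and $s=\gamma'\alpha$. Since $\gamma^{-1/4}\le e^{\Lambda}$, we have
\[
s\le\alpha\le e^{-2\Lambda}\le1/4,\qquad \|\sigma_1^+\|\le\gamma^{-1/4}(1-\alpha).
\]
Define
\begin{align*}
G_0&=\gamma'(\sigma_1^++\sigma_2^+)+(\pi_0-s)_+\langle\eps\rangle+\mu\langle-w_-\rangle,\\
G_1&=\gamma'(\langle\eps\rangle+\sigma_1^-+\sigma_2^-)+(\pi_0-s)_+\langle\eps\rangle+\mu\langle-w_-\rangle .
\end{align*}
These measures have the same moments of orders $0,\dots,L$. Without the last term, their mass is at most $\gamma^{3/4}+\max\{\pi_0,s\}$. This is below one because $\pi_0\le1/2-\gamma$ and $s\le1/4$. So some $\mu>0$ makes both of them probability measures. Both are supported on $[-w_-,w]$, and thus respect $V^D\ge a$.

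The mass of $G_1$ at $\eps$ is at least $\gamma'+\pi_0-s=\pi_1$, so $G_1$ satisfies $H_1$. The mass of $G_0$ above zero is at most $\max\{\pi_0,s\}$. If $s\le\pi_0$, then $G_0$ satisfies $H_0$, and Step 4 completes the proof.

If $s>\pi_0$, the bound $s\le e^{-2\Lambda}$ forces $\Lambda=\log J$, so $s\le J^{-2}$. Move the mass of $G_0$ above zero to zero. The result satisfies $H_0$, and the law of the $J$ records changes by at most $Js\le1/J$ in total variation. Together with Step 4, this gives the bound $2/J$. \qed

\subsection*{Appendix B: Proof of Theorem~\ref{thm:exact}}

Note that $\eps/\Delta\to0$ and $n\Delta^2=e^{-\lambda}\log J$.

Suppose that $\tau>1$. Choose $\beta\in(3/4,1)$ with $\beta^2\tau>1$, and apply Step 1 with $K=\lfloor\beta k_J\rfloor$. If $k_J=n$ and $J$ is large, then $m=1$ and $q(\theta)=\theta$. Otherwise $k_J=(\log J)/\lambda$, and
\[
\Delta^2\le m\Delta^2\le n\Delta^2/K=O(\lambda e^{-\lambda})\to0 .
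\]
In that case the logarithmic derivative of $q'$, which is $\{i_0-(m-1)\theta\}/\{\theta(1-\theta)\}$, is $O(1+m\Delta)$ on $[a,v+\eps]$. So in both cases $q'$ is constant on that interval up to a factor $1+o(1)$. It follows that
\[
\eta/x_0\sim\eps/\Delta,\qquad x_0^2\ge c\,n\Delta^2/K\ge ce^{-\lambda}.
\]

Take $Q(x)=T_K(2x/x_0-1)$, which is bounded by $(4/x_0)^K$ on $[0,1]$. Its mean is at most $1$ under $H_0$. Under $H_1$, its mean is at least $\pi_1T_K(1+2\eta/x_0)-(1-\pi_1)$. The difference between these two quantities is
\[
2\pi_1\cosh^2\bigl(K\arsinh\sqrt{\eta/x_0}\bigr)-2
\ \longrightarrow\
2\pi_1\cosh^2\bigl(\beta\sqrt\tau\arcosh(\pi_1^{-1/2})\bigr)-2>0 .
\]
By \eqref{eq:transfer},
\[
\log(1/\Gamma)\le K(\lambda/2+C)+O(1)\le\{\beta/2+o(1)\}\log J .
\]
Hence $\Gamma\ge3/\sqrt J$ for large $J$, uniformly over the two hypotheses, and the bounds separate them.

Suppose that $\tau<1$. Choose $\beta>1$ with $\beta^2\tau<1$, and put $K=\min\{n,\lceil\beta k_J\rceil\}$. Proposition~\ref{prop:moments} supplies $G_0$ on $[a,v]$ and $G_1$ on $[a,v+\eps]$ with the same first $K$ moments. For some fixed $\alpha>0$ and all large $J$, the mass of $G_1$ at $v+\eps$ is at least $\pi_1+\alpha$. Replace each $G_i$ by $(1-\alpha)G_i+\alpha\langle v\rangle$. The new distributions satisfy $H_0$ and $H_1$, still share $K$ moments, and are realized by the doctors of Step 4. They also satisfy $\bar p_0\ge\alpha p_v^{\otimes n}$.

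If $K=n$, the two laws of a record coincide. Otherwise $K\ge\beta(\log J)/\lambda$, and \eqref{eq:chi} with $w=\Delta$ gives
\[
\chi^2(\bar p_1,\bar p_0)\le\frac4\alpha\sum_{i>K}(C\lambda e^{-\lambda})^i\le J^{-\beta+o(1)} .
\]
The Kullback--Leibler divergence for $J$ records is at most $J$ times this, which tends to zero. Pinsker's inequality completes the proof. \qed

\end{document}
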